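# On the order of the Hilbert kernel density estimate

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider an i.i.d. sample of size $n$ from a density $f$ on $\mathbb R^d$. For fixed $k$, the Hilbert density estimate of order $k$ of Devroye and Krzyżak is weakly but not strongly consistent. We let the order grow with $n$. For every $f$ and every nondecreasing sequence $k_n\le n$, the estimate is strongly consistent at Lebesgue-almost all $x$ if and only if

$$\frac{k_n}{\log\log\log n}\to\infty\qquad\text{and}\qquad\frac{k_n}{\log\log n}\to0 .$$

We find the exact behavior at both ends of this window. If $k_n/\log\log n\to\infty$ and $k_n=o(n)$, the estimate converges at almost all $x$ to a maximal function of $f$. For bounded continuous $f$, no sequence of orders gives uniform consistency.

*MSC:* Primary 62G05; secondary 60F15

*Keywords:* Density estimation; Hilbert kernel; Strong convergence; U-statistics of increasing order; Maximal function

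## 1. Introduction

Draw $X_1,X_2,\dots$ independently from a density $f$ on $\mathbb R^d$, and write $V_j$ for the volume of the unit ball of $\mathbb R^j$. Devroye and Krzyżak (1999) defined the Hilbert density estimate of order $k$ by

$$f_{n,k}(x)=\left[\frac{2^k}{V_d^k\,kV_k\binom nk\log n}\sum_{A}\frac1{\big(\sum_{i\in A}\|x-X_i\|^{2d}\big)^{k/2}}\right]^{1/k},\tag{1}$$

where $A$ ranges over the $k$-element subsets of $\{1,\dots,n\}$. No bandwidth appears in (1). For each fixed $k$, they showed that $f_{n,k}(x)\to f(x)$ in probability at almost all $x$. They also stated that the convergence is not almost sure, and proved this for the uniform density on a cube.

The order is the only thing left to choose in (1), and raising it makes it harder for a few points near $x$ to dominate the sum. What happens when it grows with $n$? Strong consistency then becomes possible, but only in a narrow window. Throughout, "almost all $x$" refers to Lebesgue measure.

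**Theorem 1.** *Let $f$ be any density, let $1\le k_n\le n$, and put $f_n=f_{n,k_n}$.*

(i) *$f_n(x)\to f(x)$ in probability at almost all $x$ if and only if $k_n/\log\log n\to0$.*

(ii) *If $k_n/\log\log n\to0$ and $k_n/\log\log\log n\to\infty$, then $f_n(x)\to f(x)$ almost surely at almost all $x$. If $k_n$ is nondecreasing, both conditions are necessary.*

The reason for the upper limit is that $f_{n,k}$ behaves like an $L_k$ average of ordinary kernel estimates over about $\log n$ bandwidths. One bandwidth alone contributes its kernel estimate times roughly $(\log n)^{-1/k}$. When $k$ reaches the order $\log\log n$, this factor stops being small and the largest kernel estimate takes over. The limit then involves a maximal function $f^*$, defined in Section 2. On the line, $f^*$ is the supremum of all Gaussian smoothings of $f$.

The table lists consequences of Theorem 3 below. Here $0<c<\infty$, and each line holds with probability one at almost all $x$ with $f(x)>0$.

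| Order $k_n$ | Behavior of $f_n(x)$ |
|---|---|
| $\lceil c\log\log\log n\rceil$ | $\liminf=f(x)$ and $\limsup=e^{1/c}f(x)$ |
| $\log\log\log n\ll k_n\ll\log\log n$ | tends to $f(x)$ |
| $\lceil c\log\log n\rceil$ | tends to $\max\{f(x),e^{-1/c}f^*(x)\}$ |
| $\log\log n\ll k_n\ll n$ | tends to $f^*(x)$ |

A third threshold, at order $\log n$, governs the peaks of the estimate when $f$ is bounded and continuous (Theorem 4).

*Earlier work on Hilbert estimates.* The regression version is due to Devroye et al. (1998), and Mitra and Sire (2021) studied its logarithmic rate. Product kernels were treated by Devroye and Krzyżak (2002). To our knowledge, the order in (1) has always been held fixed. The 1999 paper does contain two hints of our thresholds: the factor $(\log n)^{-1/k}$ occurs in its bound outside the support of $f$, and $(\log\log n)^{1/k}$ in its divergence theorem. Our lower bound in Theorem 3 refines the Borel–Cantelli argument used there.

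*Comparison with nearest-neighbor estimates.* For the $k$-nearest-neighbor estimate, the classical condition for strong pointwise consistency is $k/\log\log n\to\infty$ with $k=o(n)$ (Kiefer, 1972; Biau and Devroye, 2015). The Hilbert estimate is inconsistent throughout that range. It reaches strong consistency with subsets whose size can be exponentially smaller.

*Relation with other strong laws.* For $k=1$ and $f(x)>0$, (1) is typically a sum of nonnegative variables with infinite mean. No normalization gives such a sum a positive finite almost sure limit (Chow and Robbins, 1961), and the usual remedy is to delete its largest terms (Mori, 1977). Here nothing is deleted. Strong laws for U-statistics of fixed order were characterized by Zhang (1999) and Latała and Zinn (2000). Halász and Székely (1976) and Bochi et al. (2021) proved laws of large numbers for symmetric means of increasing order. We will write (1) as an integral of such U-statistics over all bandwidths, and the main work is to control the very small ones.

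## 2. The estimate as an average over bandwidths

Fix $x$, and set $W_i=V_d\|x-X_i\|^d$ and $S_A=\sum_{i\in A}W_i^2$. Let

$$K(w)=e^{-\pi w^2/4},\qquad K_t(w)=\frac1tK\Big(\frac wt\Big).$$

Since $\int_0^\infty K=1$, the function $K_t(V_d\|\cdot\|^d)$ is a density on $\mathbb R^d$. Define

$$U_{n,k}(t)=\binom nk^{-1}\sum_A\prod_{i\in A}K_t(W_i),\qquad g_n(t)=U_{n,1}(t).$$

Thus $g_n(t)$ is an ordinary kernel estimate at $x$, with bandwidth $t^{1/d}$. Its mean is $m(t)=m(x,t)=\mathbf EK_t(W_1)$, and our maximal function is

$$f^*(x)=\sup_{t>0}m(x,t).$$

**Lemma 1.** *For $n\ge2$, $1\le k\le n$ and $t>0$,*

$$f_{n,k}^k(x)=\frac1{\log n}\int_0^\infty U_{n,k}(s)\,\frac{ds}s,\tag{2}$$

$$\Big(g_n(t)-\frac k{nt}\Big)_+^k\le U_{n,k}(t)\le g_n(t)^k,\tag{3}$$

$$\int_t^\infty U_{n,k}(s)\,\frac{ds}s\ge\frac{U_{n,k}(t)}k.\tag{4}$$

**Proof.** Identity (2) follows from

$$\int_0^\infty s^{-k}e^{-\pi S_A/(4s^2)}\frac{ds}s=\frac{\Gamma(k/2)}2\Big(\frac4{\pi S_A}\Big)^{k/2}=\frac{2^k}{kV_k}S_A^{-k/2}.$$

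The right half of (3) is Maclaurin's inequality. For the left half, $n^kU_{n,k}(t)$ is at least the sum of $K_t(W_{i_1})\cdots K_t(W_{i_k})$ over ordered tuples of distinct indices. Sum out one index at a time. As $K_t\le1/t$, each step yields a factor of at least $(ng_n(t)-k/t)_+$. Finally, (4) holds because $s^kU_{n,k}(s)$ is nondecreasing in $s$. □

Three more facts will each be used twice.

*Truncation.* Let $\psi(v)=\sqrt2\,e^{-\pi/(8v^2)}$, so that $\int_0^1\psi(v)\,dv/v\le1$. For $w>r>0$ we have $K_t(w)\le\psi(t/r)K_{\sqrt2t}(w)$. A union bound over $i\in A$ gives

$$\mathbf E\Big\{I_{\max_{i\in A}W_i>r}\prod_{i\in A}K_t(W_i)\Big\}\le k\,m(t)^{k-1}m(\sqrt2t)\,\psi(t/r).\tag{5}$$

*Moving the point.* The function $D_A(x)=\big(k^{-1}\sum_{i\in A}\|x-X_i\|^{2d}\big)^{1/(2d)}$ is 1-Lipschitz, and the summands of (1) are proportional to $D_A^{-dk}$. Hence, if $D_A(x)\ge\delta>0$ for all $A$, then for every $x'$,

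$$f_{n,k}(x')\ge\big(1+\|x'-x\|/\delta\big)^{-d}f_{n,k}(x).\tag{6}$$

*Varying the sample size.* U-statistics $T_n$, $n\ge N\ge k$, with a common nonnegative integrable kernel of order $k$ form a reverse martingale (Serfling, 1980, Ch. 5). By Doob's inequality,

$$\mathbf P\Big\{\sup_{n\ge N}T_n>s\Big\}\le\frac{\mathbf ET_N^p}{s^p},\qquad p=1,2.\tag{7}$$

## 3. Weak pointwise convergence

Let $F$ be the distribution function of $W_1$. We call $x$ a Lebesgue point if $F(w)/w\to f(x)<\infty$ as $w\downarrow0$, allowing $f(x)=0$. Almost all $x$ are Lebesgue points. At such a point $F(w)/w$ is bounded, and

$$m(t)=\int_0^\infty\frac{F(tv)}{tv}\,v|K'(v)|\,dv,\qquad\int_0^\infty v|K'(v)|\,dv=1 .$$

Therefore $m(t)\to f(x)$ as $t\downarrow0$, and $f(x)\le f^*(x)<\infty$. Also $m(w)\ge K(1)F(w)/w$, so

$$F(w)\le3wf^*(x)\qquad\text{for all }w>0.\tag{8}$$

One formula describes all orders that are $o(n)$. Put

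$$\theta_{n,k}=\max\big\{f(x),\ (\log n)^{-1/k}f^*(x)\big\}.$$

**Theorem 2.** *Let $f$ be any density, $x$ a Lebesgue point, and $1\le\ell_n=o(n)$. Then*

$$\max_{1\le k\le\ell_n}|f_{n,k}(x)-\theta_{n,k}|\to0\quad\text{in probability.}$$

Because of the maximum, the order may depend on the data. Note also that the loss of consistency need not affect every point. For the uniform density on a cube, $f^*=f$ inside the cube, so for orders $o(n)$ weak consistency can fail only outside it.

## 4. Two basic lemmas

We cut the integral (2) at $b_n=(\log n)^2/n$ and write

$$f_{n,k}^k(x)=Y_{n,k}^k+\frac{Z_{n,k}}{\log n},\tag{9}$$

where

$$Y_{n,k}=\Big(\frac1{\log n}\int_{b_n}^\infty U_{n,k}(t)\frac{dt}t\Big)^{1/k},\qquad Z_{n,k}=\int_0^{b_n}U_{n,k}(t)\frac{dt}t .$$

In this section, $x$ is a Lebesgue point, and in the proofs $f$ and $f^*$ stand for their values at $x$.

**Lemma 2.** *If $1\le\ell_n=o(n)$, then $\max_{k\le\ell_n}|Y_{n,k}-\theta_{n,k}|\to0$ almost surely.*

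**Proof.** The variable $K_t(W_1)$ lies in $[0,1/t]$ and has variance at most $f^*/t$. For $t\ge b_n$, Bernstein's inequality gives

$$\mathbf P\{|g_n(t)-m(t)|>\varepsilon\}\le2\exp\Big(-\frac{\varepsilon^2\log^2n}{2f^*+\varepsilon}\Big).$$

Apply this on a grid of mesh $n^{-3}$ in $[b_n,n]$. On that interval $g_n$ and $m$ have derivatives $O(n^2)$, and beyond it both are at most $1/n$. By the Borel–Cantelli lemma,

$$\sup_{t\ge b_n}|g_n(t)-m(t)|\to0\quad\text{almost surely.}\tag{10}$$

(Much finer results of this kind are in Einmahl and Mason, 2005.) We work on the event (10). Fix $\varepsilon\in(0,1)$, and choose $\delta\in(0,1)$ with $|m(t)-f|\le\varepsilon/2$ for $t\le\delta$.

For large $n$, we have $g_n\le f+\varepsilon$ on $[b_n,\delta]$ and $g_n(t)\le\min(f^*+\varepsilon,1/t)$ for $t\ge\delta$. By (3), for all $k$,

$$Y_{n,k}^k\le(f+\varepsilon)^k+\frac{(f^*+\varepsilon)^{k-1}}{\delta\log n}\le\Big(1+\frac1{\delta\varepsilon}\Big)(\theta_{n,k}+\varepsilon)^k .$$

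So $Y_{n,k}\le(1+\varepsilon)(\theta_{n,k}+\varepsilon)$ for all $k$ above a constant $k_0$. For $k\le k_0$ the same bound holds eventually, because the term with $\log n$ tends to zero. Since $\theta_{n,k}\le f^*$, this proves the upper bound.

For the lower bound, choose $t_0$ with $m(t_0)>f^*-\varepsilon$. By (3) and (4), for large $n$ and all $k\le\ell_n$,

$$Y_{n,k}\ge(k\log n)^{-1/k}(f^*-2\varepsilon)_+\ge(\log n)^{-1/k}f^*-3\varepsilon .$$

Here we used that $(1-k^{-1/k})(\log n)^{-1/k}\to0$ uniformly in $k$. For $k>\log n$, the right side is eventually at least $f-4\varepsilon$. For $k\le\log n$ and $t\in[b_n,\delta]$, we have $k/(nt)\le1/\log n$, so (3) gives $U_{n,k}(t)\ge(f-\varepsilon)_+^k$ for large $n$. Then

$$Y_{n,k}\ge(f-\varepsilon)_+\frac{\log(\delta/b_n)}{\log n}\ge f-2\varepsilon .$$

Thus $Y_{n,k}\ge\theta_{n,k}-4\varepsilon$ in every case. □

**Lemma 3.** *Let $a>f(x)$. There are constants $C$ and $N_0$, depending only on the density, $x$ and $a$, such that for $N\ge N_0$, $1\le k\le N$ and $\lambda\ge\sqrt{\log N}$,*

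$$\mathbf P\Big\{\max_{N\le n\le2N}Z_{n,k}>\lambda a^k\Big\}\le\frac{C(k+\log\log\lambda)}\lambda .$$

When $f(x)>0$, $Z_{n,k}$ has infinite mean, so some truncation is needed. We cannot afford to lose a factor exponential in $k$, or a factor $\log\lambda$, as either would change the constant in Theorem 3. We therefore use second moments on most of the range of $t$, and first moments only on what remains.

**Proof.** Put $\mu=\lambda/\log^2\lambda$. Take $N_0$ so large that $b_n\le b_N$ for $n\ge N$, that $m(t)\le a$ for $t\le2b_N$, and that all admissible $\lambda$ satisfy $\lambda\ge\max(a,e)$ and $\mu\ge e$. Define $t_1$, $\tau$ and $r$ by

$$\Big(1+\frac k{Nat_1}\Big)^k=\mu,\qquad\tau=\min(t_1,b_N),\qquad r=\frac{\lambda^{-1/k}}{6Nf^*}.$$

Then $Nat_1=k/(\mu^{1/k}-1)$. Since $1-\mu^{-1/k}\ge1-e^{-1/k}\ge1/(2k)$,

$$1/\lambda\le Nat_1\le2k^2\lambda^{-1/k}\log^2\lambda.\tag{11}$$

Introduce the U-statistics

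$$Z_n'=\int_\tau^{b_N}U_{n,k}(t)\frac{dt}t,\qquad Z_n''=\binom nk^{-1}\sum_AI_{\max_{i\in A}W_i>r}\int_0^\tau\prod_{i\in A}K_t(W_i)\frac{dt}t .$$

We claim the following.

(A) With probability at least $1-1/\lambda$, fewer than $k$ of $W_1,\dots,W_{2N}$ are at most $r$.

(B) $\mathbf E(Z_N')^2\le36\lambda a^{2k}$.

(C) $\mathbf EZ_N''\le C'(k+\log\log\lambda)a^k$, where $C'$ depends only on $f^*/a$.

On the event in (A), $Z_{n,k}\le Z_n'+Z_n''$ for $N\le n\le2N$. The lemma then follows from (7) with $s=\lambda a^k/2$, taking $p=2$ for $Z'$ and $p=1$ for $Z''$.

*Proof of part A.* By (8), the exceptional probability is at most $(2NF(r))^k\le(6Nf^*r)^k=1/\lambda$.

*Proof of part B.* We may assume $\tau=t_1<b_N$. Let $J$ be the size of the intersection of two independent uniform $k$-subsets of $\{1,\dots,N\}$. Then $\mathbf E\binom Jj\le\binom kj(k/N)^j$. For $t\le b_N$ we have $\mathbf EK_t(W_1)^2\le a/t$, and so

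$$\mathbf EU_{N,k}(t)^2\le a^{2k}\,\mathbf E(at)^{-J}\le a^{2k}\,\mathbf E\Big(1+\frac1{at}\Big)^J\le a^{2k}\Big(1+\frac k{Nat}\Big)^k .$$

For $t\ge t_1$ this is at most $a^{2k}\mu$. By (11), $\log(b_N/t_1)\le\log(a\lambda\log^2N)\le6\log\lambda$. Minkowski's inequality now gives

$$\big(\mathbf E(Z_N')^2\big)^{1/2}\le6a^k\sqrt\mu\,\log\lambda=6a^k\sqrt\lambda .$$

*Proof of part C.* Use (5) for $t\le\min(r,\tau)$, and the bound $m(t)^k\le a^k$ for $r<t\le\tau$. This yields

$$\mathbf EZ_N''\le a^k\big(k+\log_+(t_1/r)\big).$$

By (11), $t_1/r\le12(f^*/a)k^2\log^2\lambda$, which proves (C) and the lemma. □

## 5. Proof of Theorem 2

Fix $\varepsilon\in(0,1)$ and $1<z<y$, and let $a=f(x)+\varepsilon$. Let $B(N,s)$ be the event that

$$Z_{n,k}>\varepsilon(ay)^k\log N\quad\text{for some }n\in[N,2N]\text{ and some }k\in[s,N].$$

Apply Lemma 3 with $\lambda=\varepsilon y^k\log N$, for which $\log\log\lambda\le k\log y+\log\log\log N$. Summing over $k$, we obtain for large $N$ and all $s\ge1$,

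$$\mathbf P\{B(N,s)\}\le Cz^{-s}\,\frac{\log\log\log N}{\log N},\tag{12}$$

where $C$ does not depend on $N$ or $s$. Outside $B(N,s)$, (9) shows that for the same $n$ and $k$,

$$Y_{n,k}\le f_{n,k}(x)\le(1+\varepsilon)\max\{Y_{n,k},\ y(f(x)+\varepsilon)\}.\tag{13}$$

Take $N=n$, $s=1$ and $y=1+\varepsilon$. The probability in (12) tends to zero. Since $f(x)\le\theta_{n,k}\le f^*(x)$ and $\varepsilon$ is arbitrary, Lemma 2 finishes the proof. □

## 6. Strong convergence

The almost sure fluctuations of the estimate obey a law of the triple logarithm.

**Theorem 3.** *Let $f$ be any density, $x$ a Lebesgue point, and $k_n=o(n)$. Put $f_n=f_{n,k_n}$, $\theta_n=\theta_{n,k_n}$ and*

$$\rho=\limsup_{n\to\infty}\frac{\log\log\log n}{k_n}\in[0,\infty].$$

(i) *If $\rho=0$, then $f_n(x)-\theta_n\to0$ almost surely.*

(ii) *If $k_n$ is nondecreasing and $f(x)>0$, then almost surely*

$$\liminf_{n\to\infty}\frac{f_n(x)}{\theta_n}=1,\qquad\limsup_{n\to\infty}\frac{f_n(x)}{\theta_n}=e^\rho .$$

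**Proof.** Suppose first that $\rho<\infty$. Given $y>e^\rho$, choose $\rho'$ and $z$ with $\rho<\rho'<\log z<\log y$. In (12), take $N=2^j$ and $s=(\log\log\log N)/\rho'$. The bound becomes

$$O\Big(\frac{\log\log j}{j(\log j)^\beta}\Big),\qquad\beta=\frac{\log z}{\rho'}>1,$$

which is summable in $j$. For large $j$, every $n\in[N,2N]$ has $s\le k_n\le N$. So, almost surely, (13) holds with $k=k_n$ for all large $n$. Use Lemma 2, and let $\varepsilon\downarrow0$ and $y\downarrow e^\rho$ along sequences. This gives

$$\theta_n-o(1)\le f_n(x)\le\max\{\theta_n,e^\rho f(x)\}+o(1)\quad\text{almost surely,}$$

which proves (i) and the upper bound on the limit superior in (ii). For any $\rho$, the limit inferior in (ii) is at least $1$ by Lemma 2, and at most $1$ by Theorem 2.

It remains to bound the limit superior from below when $\rho>0$. Fix $y$ and $\rho'$ with $0<\log y<\rho'<\rho$. Fix also $\varepsilon\in(0,1)$ and an integer $L\ge2/\varepsilon$. Let

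$$\mathcal J=\{j\ge3:\ k_{L^j}\le(1+\log\log j)/\rho'\}.$$

Infinitely many $n$ satisfy $k_n\le(\log\log\log n)/\rho'$. If such an $n$ is large and $L^i\le n<L^{i+1}$, monotonicity shows that $\mathcal J$ contains every integer in $[\sqrt i,i]$. The sum of $1/(j\log j)$ over this interval tends to $\log2$, so

$$\sum_{j\in\mathcal J}\frac1{j\log j}=\infty.\tag{14}$$

Take a large $j\in\mathcal J$, and write $n=L^j$ and $k=k_n$. Then $ky^k\le\log j$. Also $k=O(\log\log\log n)$, so $\theta_n=f(x)$. Set $a=(1-\varepsilon)f(x)$ and $v=(1-\varepsilon)ay$, and define $r$ by

$$r^k=\frac{2^k}{kV_k\binom nk v^k\log n}.$$

If a single set $A$ has $S_A\le r^2$, then $f_n(x)\ge v$ by (1). Since $V_k\ge(2/\sqrt k)^k$ and $\binom nk\ge(n/k)^k$,

$$nr\le k^{3/2}(\log n)^{-1/k}/v\to0 .$$

Hence $(1-F(r))^n\ge1/2$, and $F(w)\ge aw$ on $[0,r]$. Represent $W_i$ as $F^{\rm inv}(\xi_i)$ with $\xi_i$ uniform on $[0,1]$. Then $\sum_{i\in A}\xi_i^2\le(ar)^2$ implies $S_A\le r^2$, so

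$$\mathbf P\{S_A\le r^2\}\ge V_k(ar/2)^k .$$

Consider the $n'=n-n/L$ indices in $(L^{j-1},L^j]$. Let $E_j$ be the event that exactly $k$ of them have $W_i\le r$, and that these form a set $A$ with $S_A\le r^2$. As $\binom{n'}k\ge(1-\varepsilon)^k\binom nk$,

$$\mathbf P\{E_j\}\ge\frac12\binom{n'}kV_k\Big(\frac{ar}2\Big)^k\ge\frac1{2ky^k\log n}\ge\frac1{2(\log L)\,j\log j}.$$

The events $E_j$ are independent, so by (14) infinitely many of them occur almost surely. Thus $\limsup f_n(x)/\theta_n\ge(1-\varepsilon)^2y$. Let $\varepsilon\downarrow0$ and $y\uparrow e^\rho$. □

## 7. Proof of Theorem 1

If $k_n=o(\log\log n)$, then $\theta_n\to f(x)$ at every Lebesgue point. Both sufficiency statements follow from Theorems 2 and 3(i).

Conversely, suppose that $f_n(x)\to f(x)$ in probability at almost all $x$, and that $k_n\ge c\log\log n$ along a subsequence, with $c>0$. We may assume that $k_n/n\to\gamma\in[0,1]$ along it. We show that, for some $c'>0$,

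$$f(x)\ge c'(1+\|x\|)^{-d}\quad\text{at almost all }x.\tag{15}$$

This is impossible, as $f$ is integrable.

If $\gamma=0$, Theorem 2 gives $f\ge e^{-1/c}f^*$ almost everywhere. Choose $R$ with $\mathbf P\{\|X_1\|\le R\}\ge1/2$. Then (8) with $w=V_d(R+\|x\|)^d$ gives $f^*(x)\ge1/(6w)$, and (15) follows.

If $\gamma>0$, choose a point of convergence $x_0$ with $f(x_0)>0$, and $\delta>0$ with $\mathbf P\{\|X_1-x_0\|\le2\delta\}<\gamma/2$. Almost surely, for large $n$ in the subsequence, at least half the points of each set $A$ are farther than $2\delta$ from $x_0$. Then $D_A(x_0)\ge\delta$ for all $A$, and (6) gives

$$f_n(x)\ge(1+\|x-x_0\|/\delta)^{-d}f_n(x_0).$$

Passing to the limit yields (15). This proves (i).

Finally, let $k_n$ be nondecreasing and let $f_n$ be strongly consistent at almost all $x$. By (i), $k_n=o(\log\log n)$. Theorem 3(ii), applied at a Lebesgue point of convergence with $f(x)>0$, forces $\rho=0$. □

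*Irregular orders.* Some regularity is needed for necessity in part (ii). Take a sequence inside the window and reset $k_n$ to $1$ at $n=2^{2^j}$. The bounds (12) with $s=1$ are summable over these $n$, so strong consistency survives.

## 8. Height of the peaks

Orders $k\ge2$ were introduced to remove the poles of $f_{n,1}$ at the data points. The peaks in fact come down to the height of $f$ only long after consistency has been lost.

**Theorem 4.** *Let $f$ be a bounded continuous density, and $M=\sup f$. If $k_n=o(n)$ and $k_n/\log n\to c\in[0,\infty]$, then*

$$\sup_xf_{n,k_n}(x)\to e^{1/c}M\quad\text{almost surely,}$$

*where the limit means $\infty$ for $c=0$ and $M$ for $c=\infty$.*

We use one inequality from the literature. Let $e_k$ be the $k$th elementary symmetric polynomial of $\alpha_1,\dots,\alpha_n\ge0$, where $1\le k\le n$. By Theorem 3.4 and Lemma 3.5 of Bochi et al. (2021),

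$$e_k\ge\frac1{3\sqrt k}\,\inf_{\zeta>0}\zeta^{-k}\prod_{i=1}^n(1+\zeta\alpha_i).\tag{16}$$

**Proof of the upper bound.** We may assume $c>0$. Fix $c'\in(0,c)$ and $\varepsilon>0$, and let $N=2^j$ and $s=\lceil c'\log N\rceil$. Let $G_N$ be the event that no closed ball of volume $1/N$ contains $s$ of $X_1,\dots,X_{2N}$. Points in such a ball all lie in the ball of volume $2^d/N$ around any one of them, so

$$\mathbf P\{G_N^c\}\le\binom{2N}s\Big(\frac{2^dM}N\Big)^{s-1}\le\frac{2N(2^{d+1}M)^{s-1}}{s!}=O(1/N).$$

Let $N\le n\le2N$ and $s\le k\le N$. On $G_N$, we have $\max_{i\in A}W_i>1/N$ for every $x$ and $A$. By (2), $\log n\int f_{n,k}^k$ then equals the U-statistic

$$T_{n,k}=\binom nk^{-1}\sum_A\int_{\mathbb R^d}\int_0^\infty I_{\max_{i\in A}W_i>1/N}\prod_{i\in A}K_t(W_i)\,\frac{dt}t\,dx .$$

We have $m(x,t)\le\min(M,1/t)$ and $\int m(x,t)\,dx=1$. Using (5) for $t\le1/N$, and $\log N\le k/c'$, we get for large $N$

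$$\mathbf ET_{N,k}\le kM^{k-1}+\int_{1/N}^\infty\min(M,1/t)^{k-1}\frac{dt}t\le CkM^k .$$

By (7), the probability that some $T_{n,k}$ exceeds $(1+\varepsilon)^kM^k$ is at most $C\sum_{k\ge s}k(1+\varepsilon)^{-k}$, which is summable in $j$. So, almost surely, for all large $n$ and $k=k_n$, the event $G_N$ occurs and $\int f_{n,k}^k\le(1+\varepsilon)^kM^k$.

On $G_N$, $D_A(x)\ge\delta=(V_dN\sqrt k)^{-1/d}$ for all $x$ and $A$. By (6), $f_{n,k}\ge(1+\varepsilon)^{-d}f_{n,k}(x)$ on the ball of radius $\varepsilon\delta$ around $x$, which has volume $\varepsilon^d/(N\sqrt k)$. Therefore

$$\sup_xf_{n,k}(x)\le(1+\varepsilon)^{d+1}M\big(n\sqrt k/\varepsilon^d\big)^{1/k}\to(1+\varepsilon)^{d+1}e^{1/c}M .$$

Let $\varepsilon\downarrow0$. □

**Proof of the lower bound.** Every $x$ is a Lebesgue point, so the case $c=\infty$ follows from Lemma 2. Let $c<\infty$, write $k=k_n$, and fix $0<a<M$. There are a cube $Q$ and $p<1$ with $pf\ge a$ on $Q$.

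Take $\nu$ Poisson with mean $pn$, independent of the data. Keep each $X_i\in Q$ with $i\le\nu$ independently with probability $a/(pf(X_i))$. The points kept form a Poisson process of intensity $na$ on $Q$. They belong to the sample unless $\nu>n$, which has exponentially small probability.

For $u>0$, put $t=uk/(na)$, and let $e_k$ refer to the numbers $\alpha_i=K(W_i/t)$. By (2), (4) and $\binom nk\le(en/k)^k$,

$$f_{n,k}^k(x)\ge\Big(\frac a{eu}\Big)^k\frac{e_k}{k\log n}.\tag{17}$$

We apply this at the centers of disjoint balls in $Q$, of a common volume $O(\log n/n)$. There is room for at least $n^{1-o(1)}$ such balls, and their Poisson contents are independent.

*The case $c=0$.* Take $u=n^{-1/(2k)}$ and balls of volume $t$. Each ball holds at least $k$ Poisson points with probability at least

$$e^{-uk}(uk)^k/k!\ge e^{-k}u^k=n^{-1/2-o(1)}.$$

The probability that none does is summable in $n$. At the center of a ball that does, $e_k\ge K(1)^k$, and (17) gives

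$$f_{n,k}(x)\ge\frac{aK(1)}e\Big(\frac{\sqrt n}{k\log n}\Big)^{1/k}\to\infty .$$

*The case $0<c<\infty$.* Fix $\varepsilon\in(0,1)$. Choose $\eta>0$ and an integer $L$ such that the numbers $p_l=K(l\eta)$ satisfy $\sigma=\eta\sum_{l=1}^Lp_l>1-\varepsilon$. With $z=1/(u\sigma)$, define

$$H(u)=u\eta\sum_{l=1}^L\big[(1+zp_l)\log(1+zp_l)-zp_l\big].$$

This function is continuous, tends to $\infty$ as $u\downarrow0$, and tends to $0$ as $u\to\infty$. Choose $u$ with $H(u)=(1-\varepsilon)/c$.

Take balls of volume $L\eta t$, and cut each into $L$ concentric shells of equal volume, numbered outward. The number of Poisson points in a shell has mean $ku\eta$. Call a ball crowded if, for every $l$, its $l$th shell holds at least $q_l=ku\eta(1+zp_l)$ of them. By Stirling's formula, this has probability at least

$$e^{-kH(u)-o(k)}=n^{-1+\varepsilon-o(1)}.$$

Again, the probability that no ball is crowded is summable in $n$. At the center of a crowded ball, points in the $l$th shell have $\alpha_i\ge p_l$. So (16) gives

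$$3\sqrt k\,e_k\ge\inf_{\zeta>0}\zeta^{-k}\prod_{l=1}^L(1+\zeta p_l)^{q_l}.$$

The logarithm of the function being minimized is convex in $\log\zeta$. Its derivative with respect to $\log\zeta$ at $\zeta=z$ is $-k+kuz\sigma=0$. The infimum is thus attained at $z$, and equals $(u\sigma e^{1+H(u)})^k$. By (17),

$$f_{n,k}(x)\ge\frac{a\sigma e^{H(u)}}{(3k^{3/2}\log n)^{1/k}}\to a\sigma e^{(1-\varepsilon)/c}.$$

In both cases the Borel–Cantelli lemma makes the bound almost sure. Letting $\varepsilon\downarrow0$ and $a\uparrow M$ completes the proof. □

*Uniform consistency.* For a bounded continuous density, no sequence $k_n$ gives $\sup_x|f_{n,k_n}(x)-f(x)|\to0$ in probability. Theorem 1 would force $k_n=o(\log\log n)$, and Theorem 4 would then send the supremum of the estimate to infinity.
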